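# THE APPROXIMATION THRESHOLD FOR CORRELATION CLUSTERING COST IN NODE-ARRIVAL STREAMS IS 4/3

Claude

*Autonomous unpublished manuscript*

## ABSTRACT

In a node-arrival stream, $n$ objects arrive one at a time, and two of them can be compared only while both are in memory. Estimating the optimal correlation clustering cost with additive error $\Delta$ in a constant number of passes requires $\Omega(n/\sqrt\Delta)$ bits. The best factor known near this space bound was $5+\epsilon$. We show that the threshold is $4/3$. For every fixed $\epsilon>0$, our algorithm OFTEN gives a $(4/3+\epsilon,\Delta)$-approximation in $O(1)$ passes and $O(n/\sqrt\Delta)$ words. Every constant-pass $(4/3-\epsilon,\Delta)$-approximation needs $\Omega(\min\{n,n^2/\Delta\})$ bits. At $\Delta=\Theta(n)$, the space complexity therefore jumps from $\sqrt n$ to $n$, up to word size, as the factor crosses $4/3$. The algorithm estimates the value of the exponential-size cluster LP within $1\pm\epsilon$, by writing it as a sum of locally computable terms indexed by bad triangles.

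## 1 INTRODUCTION

An instance of Correlation Clustering (Bansal et al., 2004) is a graph $G=(V,E)$ on $n$ nodes whose edges join the *similar* pairs, written $u\sim v$. A partition of $V$ *disagrees* with each edge that it cuts and with each non-edge inside one of its clusters. The smallest possible number of disagreements is denoted by OPT.

We work in the node-arrival model of Liu et al. (2026). The nodes arrive in an arbitrary order, which is repeated in every pass, and $n$ is known. Edges are never listed. Instead, the algorithm may test the similarity of any two nodes that it holds. A node or a number occupies one word. An output $Z$ is a $(c,\Delta)$-*approximation* if $\mathrm{OPT}\le Z\le c\,\mathrm{OPT}+\Delta$. It is a $(1\pm\epsilon,\pm\Delta)$-*approximation* of $M$ if $|Z-M|\le\epsilon M+\Delta$.

Anonymous (2027) determined how space depends on $\Delta$ when $c$ is a large enough constant. Up to logarithmic factors, it is $\min\{n,n^2/\Delta\}$ for one pass and $n/\sqrt\Delta$ for any larger constant number of passes. Their two-pass algorithm has $c=5+\epsilon$, while their lower bounds do not depend on $c$ at all.

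This leaves open how accurately OPT can be measured in small space. Could $n/\sqrt\Delta$ words suffice for every $c>1$? If not, at which factor do the savings from extra passes disappear?

**Table 1:** Tradeoffs for fixed $\epsilon>0$ and constant success probability. Lower bounds assume $1\le\Delta\le n^2/64$.

| Result | Passes | Approximation | Space |
|---|---|---|---|
| Liu et al. (2026) | $O(1)$ | $(9+\epsilon,\Delta)$ | $\widetilde O(n/\Delta^{1/4})$ words |
| ONCE (Anonymous, 2027) | 1 | $(3+\epsilon,\Delta)$ | $O(\min\{n,n^2/\Delta\})$ words |
| TWICE (Anonymous, 2027) | 2 | $(5+\epsilon,\Delta)$ | $\widetilde O(n/\sqrt\Delta)$ words |
| Anonymous (2027, Theorem 4.2) | $O(1)$ | $(c,\Delta)$, any $c$ | $\Omega(n/\sqrt\Delta)$ bits |
| **OFTEN (Theorem 3.1)** | $O(1)$ | $(4/3+\epsilon,\Delta)$ | $O(n/\sqrt\Delta)$ words |
| **This work (Theorem 4.1)** | $O(1)$ | $(4/3-\epsilon,\Delta)$ | $\Omega(\min\{n,n^2/\Delta\})$ bits |

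### 1.1 OUR CONTRIBUTIONS

We prove that there is a sharp threshold at $4/3$. Table 1 compares our bounds with earlier ones.

**Above the threshold.** OFTEN gives a $(4/3+\epsilon,\Delta)$-approximation in $O(n/\sqrt\Delta)$ words (Theorem 3.1). This meets the known lower bound up to word size.

**Below the threshold.** For every $c<4/3$, a constant number of passes requires $\Omega(\min\{n,n^2/\Delta\})$ bits (Theorem 4.1). For $\Delta\ge n$, this is the square of the bound above the threshold. The lower bound allows unlimited computation. In contrast, an offline polynomial-time algorithm can beat $4/3$ (Azizeddin & Kipouridis, 2026).

**Scope.** OFTEN uses $\mathrm{poly}(1/\epsilon)$ passes, and the constant in its space bound is $2^{\mathrm{poly}(1/\epsilon)}$, so we make no claim of practicality. We do not decide the case $c=4/3$, and we give no new algorithm for $c<4/3$. We rely on two recent preprints. The upper bound uses the computer-assisted theorem that the cluster LP has integrality gap $4/3$. With the published rounding of Cao et al. (2024) in its place, the same estimator gives factor $1.485+\epsilon$. The lower bound uses a communication bound of Fei et al. (2026).

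**Ideas behind OFTEN.** Earlier node-arrival algorithms estimate the cost of a pivot clustering, and they inherit its approximation factor. We estimate the cluster LP instead. We first show that sampling nodes until degrees are constant preserves the LP value, and that the sampled LP can be solved locally. Both steps need error proportional to OPT, because the number of edges may be far larger. As a result, the LP value is a sum over bad triangles, each weighted by the inverse degree of its center.

We then sample from this weighted set. A triangle with a low-degree center is found by sampling the center. Other triangles are found when a node arrives and completes a stored pair. To control the variance, we credit each triangle mostly to the arrival of its busiest node.

### 1.2 RELATED WORK

Assadi et al. (2023) studied cost estimation in edge streams. Cao et al. (2024) introduced the cluster LP. They proved a $4/3$ lower bound on its integrality gap using line graphs, and attributed it to the difficulty of telling bipartite graphs from random ones. Our lower bound builds on that observation. García-Soriano & Schohn (2026) rounded the LP within $1.3865$, and Azizeddin & Kipouridis (2026) within $4/3$. Cao et al. (2025) solve it in sublinear time, using memory at least linear in $n$.

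Several of our tools have precedents. Atoms come from the preclustering of Cohen-Addad et al. (2023) and Cao et al. (2025). Goldreich et al. (1998) and Alon et al. (2003) analyzed node sampling for dense optimization problems, and Barak et al. (2011) did so for relaxations. Estimating an LP through a local algorithm follows Kuhn et al. (2006), Parnas & Ron (2007), and Yoshida (2011). Treating busy nodes separately is standard in triangle counting (Eden et al., 2017), and TWICE also uses a pilot sample for this purpose.

**Notation.** Let $N[v]=N(v)\cup\{v\}$ and $d_v=|N[v]|$, with the convention $v\sim v$. A *bad triangle* is a set $t=\{a,b,c\}$ with $a\sim b$, $b\sim c$ and $a\not\sim c$. Its *center* is $b$, and $d_t=d_b$. Sums over $t$ range over bad triangles. A *$p$-sample* contains each node independently with probability $p$. We write $x(T)=\sum_{v\in T}x_v$, and $\partial K$ for the set of edges leaving $K$.

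## 2 A LOCAL FORMULA FOR THE CLUSTER LP

**Definition 2.1** (Cao et al., 2024). *For nonempty $C\subseteq V$, let $\mathrm{cost}(C)=\frac12\sum_{v\in C}|N[v]\triangle C|$. The* cluster LP *is*

$$\mathrm{LP}=\min\Big\{\sum_C z_C\,\mathrm{cost}(C)\ :\ z\ge0,\ \sum_{C\ni v}z_C=1\text{ for all }v\Big\}.$$

Equivalently, a non-edge $uv$ pays $\sum_{C\supseteq\{u,v\}}z_C$, and an edge pays one minus this sum. Restricting a solution to a subset of the nodes preserves the payment of every remaining pair.

**Theorem 2.2** (Theorem 1.1 of Azizeddin & Kipouridis (2026)). *For every graph, $\mathrm{LP}\le\mathrm{OPT}\le\frac43\mathrm{LP}$.*

The goal of this section is the following theorem.

**Theorem 2.3** (Local formula). *Let $0<\delta\le1/1600$. Given a stored bad triangle $t$, Algorithm 1 returns a random number $\psi(t)$ using $O(\delta^{-16})$ passes and $2^{O(\delta^{-17})}$ words in expectation. For some $B=2^{O(1/\delta)}$, we have $\mathbb E[\psi(t)^2]\le B$ for every $t$, and*

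$$\Big|\sum_t\frac{\mathbb E[\psi(t)]}{d_t}-\mathrm{LP}\Big|=O(\delta)\,\mathrm{OPT}.$$

### 2.1 DEGREE BANDS

Draw $\theta$ uniformly from $[0,1)$, and define the *bands* $V_j=\{v:\lfloor\delta\ln d_v+\theta\rfloor=j\}$. Two nodes lie in different bands with probability

$$\chi(u,v)=\min\{1,\delta|\ln(d_u/d_v)|\}.$$

Let $G_j=G[V_j]$. Let $X$ count the edges between different bands, and let $X_j=|\partial V_j|$. Cutting these edges costs little, as we show in Appendix B.1.

**Lemma 2.4.** $\mathrm{LP}\le\mathbb E_\theta\big[X+\sum_j\mathrm{LP}(G_j)\big]\le(1+4\delta)\mathrm{LP}$.

### 2.2 SPARSIFYING A BAND

Let $d^{(j)}$ be the least power of two that is at least $e^{(j+1-\theta)/\delta}$, and put $\lambda=e^{-1/\delta}/4$. Then

$$2\lambda d^{(j)}\le d_v\le d^{(j)}\qquad\text{for }v\in V_j.\tag{1}$$

Let $k=2^{O(1/\delta)}$ be the least power of two that is at least $(\delta^2\lambda)^{-10}$. Put $p_j=\min\{1,k/d^{(j)}\}$, and let $U_j$ be a $p_j$-sample of $V_j$. Expected degrees in $G[U_j]$ are at most $k$, yet the LP value survives.

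**Lemma 2.5.** *For every $\theta$ and $j$,*

$$\big|p_j^{-2}\,\mathbb E[\mathrm{LP}(G[U_j])]-\mathrm{LP}(G_j)\big|=O(\delta)\,(\mathrm{OPT}(G_j)+X_j).$$

The proof, in Appendices B.2–B.4, accounts for near-cliques separately. On the remaining nodes, it restricts a dual solution to the sample and repairs it.

### 2.3 SOLVING THE SAMPLE LOCALLY

The next lemma, proved in Appendix B.5, divides the LP value among the nodes. It requires no degree bound.

**Lemma 2.6.** *There are a radius $r=O(\delta^{-16})$ and a rule with the following properties. Given any graph $H$ with a uniformly random order on its nodes, the rule computes a number $y_v$ from the ordered subgraph induced by the radius-$r$ ball around $v$. With degrees taken in $H$:*

1. *$|y_v|\le2d_v$;*
2. *$y_v=0$ if $v$ lies in no bad triangle of $H$;*
3. *$|\mathbb E\sum_vy_v-\mathrm{LP}(H)|=O(\delta)\,\mathrm{OPT}(H)$.*

By the second property, we can spread $y_v$ evenly over the bad triangles containing $v$. We can also spread an edge between bands over bad triangles centered at its endpoint of higher degree. Algorithm 1 computes what one triangle receives. We prove Theorem 2.3 in Appendix B.6.

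**Algorithm 1** EVALUATE$(t)$, for $t=\{a,b,c\}$ with center $b$

1. In one pass, count $d_a,d_b,d_c$, and $|N[b]\setminus N[u]|$ for $u\in\{a,c\}$. Set
$$\psi_{\rm cross}=\sum_{u\in\{a,c\}:\,d_u<d_b}\frac{\chi(u,b)\,d_b}{|N[b]\setminus N[u]|}.$$
2. Draw $\theta$. If $t$ is not contained in a single band $V_j$, return $\psi_{\rm cross}$.
3. Draw $U_j$ lazily, and collect the radius-$r$ ball around $t$ in $H=G[U_j\cup t]$.
4. Order the ball at random. For each $v\in t$, compute $y_v$ in $H$, and the number $\tau_v$ of bad triangles of $H$ that contain $v$.
5. Return $\psi_{\rm cross}+p_jd_b\sum_{v\in t}y_v/\tau_v$.

## 3 A CONSTANT-PASS ALGORITHM

This section describes OFTEN (**O**ptimal-**F**actor **T**riangle **E**stimator for **N**ode streams).

**Theorem 3.1.** *Let $0<\epsilon<1$ and $0<\Delta<n^2$. There is a node-arrival algorithm using $O(\epsilon^{-16})$ passes and $2^{O(\epsilon^{-17})}\,n/\sqrt\Delta$ words that, with probability at least $0.99$, outputs a $(1\pm\epsilon,\pm\Delta)$-approximation of $\mathrm{LP}$ and a $(4/3+\epsilon,\Delta)$-approximation of $\mathrm{OPT}$.*

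Write $M=\mathrm{OPT}$, $D=\sqrt\Delta$ and $\bar\psi(t)=\mathbb E[\psi(t)]$. Let $L$ be a positive integer that depends only on $\epsilon$, and let $p=L/D$. If $p\ge1$, we can afford to store every node, so assume $p<1$. The first pass collects two independent $p$-samples $R$ and $S$. Every call to EVALUATE uses fresh randomness.

We split the weight of each triangle into two parts, and estimate each part separately:

$$\frac1{d_t}=w_t^\circ+w_t,\qquad w_t^\circ=\frac{D}{d_t(D+d_t)},\qquad w_t=\frac1{D+d_t}.$$

Define the *loads* $s(v)=\sum_{t\ni v}w_t$ and, for $u\ne v$, $s(u,v)=\sum_{t\supseteq\{u,v\}}w_t$. We bound them in Appendix B.7.

**Lemma 3.2.** *We have*

$$\sum_t\frac1{d_t}\le2M\qquad\text{and}\qquad\sum_{\{u,v\}}s(u,v)^2=O(M+M^2/\Delta).$$

*For every $v$ and every $Y\subseteq V\setminus\{v\}$, we also have $\sum_{u\in Y}s(u,v)\le4|Y|+2M/D$.*

### 3.1 SAMPLING CENTERS

For each $b\in S$, draw $a_b$ and $c_b$ independently and uniformly from $N[b]$. Set

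$$Z_{\rm center}=\sum_{b\in S:\ a_b\not\sim c_b}\frac{Dd_b}{2p(D+d_b)}\,\psi(\{a_b,b,c_b\}).$$

A triangle $t$ appears with probability $2p/d_t^2$. Different centers contribute independently, and every coefficient is at most $D/(2p)$. Hence

$$\mathbb E[Z_{\rm center}]=\sum_tw_t^\circ\bar\psi(t),\qquad \mathrm{Var}(Z_{\rm center})\le\frac{BD}{2p}\sum_tw_t^\circ\le\frac{BM\Delta}{L}.\tag{2}$$

### 3.2 SAMPLING PAIRS

A *candidate* is a pair $(t,x)$ with $x\in t$ and $t\setminus\{x\}\subseteq S$. We see it when $x$ arrives in the second pass. Counting all candidates equally would give too much variance, because one node of large load might fall in $S$. We therefore estimate the loads from $R$, and use them to divide each triangle among its three nodes:

$$\hat s(v)=\frac1{p^2}\sum_{t\ni v:\ t\setminus\{v\}\subseteq R}w_t,\qquad \phi(t,x)=\frac{D+\hat s(x)}{\sum_{u\in t}(D+\hat s(u))}.$$

Let

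$$Z^*=\frac1{p^2}\sum_{\text{candidates }(t,x)}\phi(t,x)\,w_t\,\bar\psi(t).$$

**Lemma 3.3.** *$\mathbb E[Z^*]=\sum_tw_t\bar\psi(t)$ and $\mathrm{Var}(Z^*)=O(B(M+\Delta)^2/L)$.*

The proof is in Appendix B.8.

### 3.3 STREAMING IMPLEMENTATION

There may be too many candidates to store. Moreover, $w_t$ is unknown when the arriving node is the center. For a triangle with center $b$, we use the proxy

$$\tilde w_t=\frac1{D+|N[b]\cap R|/p},$$

which can be computed on arrival.

**Algorithm 2** OFTEN

- **Pass 1.** Collect $R$ and $S$.
- **Pass 2.** Reservoir-sample $a_b$ and $c_b$ for every $b\in S$. Accumulate $A=p^{-2}\sum_{\text{candidates}}\tilde w_t$. Using $L$ independent weighted reservoirs, draw candidates $(t_1,x_1),\dots,(t_L,x_L)$ with probability proportional to $\tilde w_t$.
- **Pass 3.** Count the degree of every stored node. This determines each $w_{t_i}$ and $\phi(t_i,x_i)$.
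- **Remaining passes.** Run all required calls to EVALUATE in parallel.
- **Postprocessing.** Return $Z=Z_{\rm center}+Z_{\rm pair}$, where $Z_{\rm pair}=0$ if there is no candidate, and otherwise
$$Z_{\rm pair}=\frac AL\sum_{i=1}^L\phi(t_i,x_i)\,\frac{w_{t_i}}{\tilde w_{t_i}}\,\psi(t_i).$$

**Lemma 3.4.** $\mathbb E|Z_{\rm pair}-Z^*|\le6M\sqrt{B/L}$.

We prove this lemma and deduce Theorem 3.1 in Appendix B.9.

## 4 LOWER BOUNDS

**Theorem 4.1.** *Fix $1\le c<4/3$, and let $1\le\Delta\le n^2/64$. Every $P$-pass node-arrival algorithm that outputs a $(c,\Delta)$-approximation with probability at least $2/3$ uses*

$$2^{-O_c(P)}\cdot\min\{n,n^2/\Delta\}$$

*bits. This holds even if the nodes are vectors with at most two nonzero coordinates, and similarity means $\ell_1$ distance at most $1$.*

An edge stream for a graph $Q$ is a node-arrival stream for its line graph $\mathcal L(Q)$. The next lemma shows that the clustering cost of $\mathcal L(Q)$ reveals whether $Q$ has a large cut.

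**Lemma 4.2.** *Let $0<\xi\le1/2$ and $\bar d\ge\xi^{-2}$. Let $Q$ be a simple graph, put $\Xi=|V(Q)|\,\bar d^2$, and suppose that $\sum_v(\deg_Q(v)-\bar d)^2\le\xi^2\Xi$.*

1. *If $Q$ is bipartite, then $\mathrm{OPT}(\mathcal L(Q))\le(1/4+O(\xi))\,\Xi$.*
2. *If every cut contains at most a $1/2+\xi$ fraction of the edges of $Q$, then $\mathrm{OPT}(\mathcal L(Q))\ge(1/3-O(\xi))\,\Xi$.*

We prove the lemma in Appendix B.10. In Appendix B.11, we apply it to the hard Max-Cut distributions of Fei et al. (2026).

## A MATH TOOLS

**Lemma A.1** (Contraction; Shalev-Shwartz & Ben-David, 2014, Lemma 26.9). *Let $\xi_i$ be independent uniform signs, let each $f_i:\mathbb R\to\mathbb R$ be $1$-Lipschitz, and let $\mathcal Y\subseteq\mathbb R^m$ be bounded. Then $\mathbb E\sup_{y\in\mathcal Y}\sum_i\xi_if_i(y_i)\le\mathbb E\sup_{y\in\mathcal Y}\sum_i\xi_iy_i$.*

**Lemma A.2** (Subgradient descent; Bubeck, 2015, Theorem 3.2). *Consider a convex function on a compact convex set of diameter at most $a$, with subgradients of norm at most $b$. Run $m$ projected subgradient steps of size $a/(b\sqrt m)$. The average iterate has value within $ab/\sqrt m$ of the minimum.*

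**Lemma A.3** (Pair sampling). *If $S$ is a $p$-sample, then $p^{-2}\sum_{\{u,v\}\subseteq S}c_{uv}$ has mean $\sum_{\{u,v\}}c_{uv}$ and variance at most*

$$\frac1{p^2}\sum_{\{u,v\}}c_{uv}^2+\frac1p\sum_v\Big(\sum_u|c_{uv}|\Big)^2.$$

*Proof.* Disjoint pairs are sampled independently. Two pairs sharing one node are both sampled with probability $p^3$. □

## B DELAYED PROOFS

For $u\ne v$, let $\sigma_{uv}=1$ if $u\sim v$ and $\sigma_{uv}=-1$ otherwise. Set $\sigma_{vv}=0$, and write $\sigma(A,Y)=\sum_{u\in A,v\in Y}\sigma_{uv}$. The *gain* of a set is $g(T)=\frac12\sigma(T,T)$. A vector $x$ is a *cover* if $x(T)\ge g(T)$ for every $T$. Taking singletons shows that covers are nonnegative. Since $\mathrm{cost}(C)=\frac12\sum_{v\in C}|N(v)|-g(C)$, LP duality gives

$$\mathrm{LP}=|E|-\min\{x(V):x\text{ is a cover}\}.\tag{3}$$

Let $C$ be a cluster of an optimal clustering, or a set in the support of an optimal LP solution. Then

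$$d_v\ge|C|/2\qquad\text{for all }v\in C,\tag{4}$$

since otherwise splitting $v$ from $C$ would lower the cost.

### B.1 PROOF OF LEMMA 2.4

Combining solutions for the bands proves the first inequality.

For the second, restrict an optimal solution $z$ to each band. This shows that $X+\sum_j\mathrm{LP}(G_j)$ exceeds LP by at most $\sum_Cz_Cn_C$, where $n_C$ counts the pairs in $C$ that lie in different bands. If $z_C>0$, then (4) gives $|\ln(d_v/|C|)|\le2|N[v]\triangle C|/|C|$ for all $v\in C$. By the triangle inequality,

$$\mathbb E[n_C]\le\delta|C|\sum_{v\in C}|\ln(d_v/|C|)|\le4\delta\,\mathrm{cost}(C).\qquad\square$$

### B.2 ATOMS

Call a nonempty set $K$ *clean* if $|N[v]\triangle K|\le|K|/13$ for all $v\in K$. Let $\mathcal K$ be a family of disjoint clean sets, called *atoms*, and let $F$ be the set of remaining nodes. Let $\mathrm{cost}(\mathcal K)=|E|-\sum_Kg(K)$ be the cost of clustering into atoms and singletons. Define

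$$\beta_K=\frac{|\partial K|}{|K|},\qquad\rho_v=\max\Big\{0,\max_{K\in\mathcal K}\sigma(v,K)\Big\}\quad(v\in F),$$

$$\Gamma=\min\{x(F):x\text{ is a cover of }G[F]\text{ and }x\ge\rho\}.$$

**Lemma B.1.** $|\mathrm{LP}-(\mathrm{cost}(\mathcal K)-\Gamma)|\le2\sum_K\beta_K^2$.

*Proof.* By (3), we must compare the minimum cover of $G$ with $\sum_Kg(K)+\Gamma$.

First let $x$ be a cover of $G$. Assign each $v\in F$ with $\rho_v>x_v$ to an atom attaining $\rho_v$, and let $T_K$ be the set assigned to $K$. Each of its nodes has more than $|K|/2$ neighbors in $K$, so $|T_K|\le2\beta_K$. The constraint for $K\cup T_K$ gives

$$x(K)+x(T_K)\ge g(K)+\rho(T_K)-2\beta_K^2.$$

Hence $\Gamma\le\sum_{v\in F}\max\{x_v,\rho_v\}\le x(V)-\sum_Kg(K)+2\sum_K\beta_K^2$.

Conversely, let $x^*$ attain $\Gamma$, and define

$$x_v=\tfrac12\sigma(v,K)\quad(v\in K),\qquad x_v=x^*_v+\sum_K2\beta_K\frac{|N(v)\cap K|}{|K|}\quad(v\in F).$$

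Then $x(V)\le\sum_Kg(K)+\Gamma+2\sum_K\beta_K^2$. It remains to show that $x$ is a cover.

Let $T$ be an inclusion-minimal maximizer of $e(T)=g(T)-x(T)$. If $T\subseteq F$, then $e(T)\le0$. Otherwise $T$ meets an atom $K$. Put $A=T\cap K$, $A'=K\setminus T$ and $Y=T\setminus K$. Then

$$e(T)-e(Y)=\sigma(A,Y)-\tfrac12\sigma(A,A')>0.\tag{5}$$

Each node in the smaller of $A$ and $A'$ has at most $|K|/13$ non-neighbors in the larger. Thus

$$\tfrac12\sigma(A,A')\ge\tfrac9{52}|K|\min\{|A|,|A'|\}.$$

Cleanliness also gives $\sigma(A,Y)\le|A||K|/13$, so (5) forces $|A|>|A'|$. Moreover, $0<\sigma(A,Y)\le|A|(2|K|/13-|Y|)$, so $|Y|<\frac8{52}|K|$. If $A'$ were nonempty, we would get

$$e(K\cup Y)-e(T)=\sigma(A',Y)+\tfrac12\sigma(A,A')>0,$$

contradicting maximality.

So every atom that meets $T$ is contained in $T$ and makes up more than half of it. Hence $T=K\cup Y$ with $Y\subseteq F$. Since $\sigma(K,Y)>0$, more than $|K||Y|/2$ edges join $K$ to $Y$. Therefore $\beta_K\ge|Y|/2$, and

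$$x(Y)\ge\rho(Y)+\beta_K|Y|\ge\sigma(K,Y)+g(Y).$$

As $x(K)=g(K)$, this gives $e(T)\le0$. □

We obtain atoms from any clustering $\mathcal C$, of cost $M$, as follows. Let $C_v$ be the cluster of $v$ and let $h_v=|N[v]\triangle C_v|$, so that $h(V)=2M$. For each cluster $C$ with $h(C)\le\delta|C|^2$, create the atom $K=\{v\in C:h_v\le|C|/40\}$.

**Lemma B.2.** *Each such atom satisfies $|K|\ge39|C|/40$ and $|\partial K|\le44\delta|K|^2$, and each $v\in K$ satisfies $|N[v]\triangle K|\le|K|/19$. Moreover,*

$$\sum_K\sum_{v\in K}|N[v]\triangle K|\le82M,\qquad\sum_K\beta_K^2=O(\delta M),$$

$$\sum_{v\in F}|C_v|\le\frac{2M}\delta,\qquad\sum_{v\in F}d_v\le\frac{4M}\delta.$$

*Proof.* We have $|C\setminus K|\le40h(C)/|C|\le|C|/40$. For $v\in K$, it follows that

$$|N[v]\triangle K|\le h_v+|C\setminus K|\le|C|/20\le|K|/19.$$

Summing the first of these inequalities gives

$$|\partial K|\le\sum_{v\in K}|N[v]\triangle K|\le41h(C)\le44\delta|K|^2.$$

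In particular, $\beta_K^2\le44\delta|\partial K|$. Every cluster satisfies $|C\cap F|\,|C|\le h(C)/\delta$, whether or not it yields an atom. Finally, $d_v\le|C_v|+h_v$. □

### B.3 RESTRICTING A COVER TO A SAMPLE

The first lemma is a sampling bound for dense quadratic programs, of the kind studied by Alon et al. (2003). We prove the form that we need.

**Lemma B.3.** *Let $x$ be a cover, let $I\subseteq V$, and let $U$ be a $p$-sample of $I$, where $p=2^{-h}$ for an integer $h\ge0$. Then*

$$\mathbb E\max_{T\subseteq U}\big(g(T)-p\,x(T)\big)=O\big((1+p|I|)^{3/2}\big).$$

*Proof.* Generate $U$ by repeated halving: $I=U_0\supseteq\dots\supseteq U_h=U$. Let

$$f(z)=\tfrac12z^\top\sigma z-x^\top z,\qquad\mu_i=\max\{f(z):z\in[0,2^i]^{U_i}\}.$$

The function $f$ is multilinear, so these maxima occur at corners. Thus $\mu_0=0$, and $p^2\mu_h$ is the maximum in the statement.

Condition on $U_i$, and write $U_{i+1}=\{u\in U_i:\xi_u=1\}$ for independent uniform signs $\xi_u$. Let $z^*$ attain $\mu_{i+1}$. Starting at $z=z^*$, take $m$ steps

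$$z\leftarrow z+\frac{b(z)-z^*}m,\qquad\text{where }b(z)_u=2^i\,\mathbb 1\{\partial_uf(z)>0\}\text{ for }u\in U_i.$$

Every iterate lies in $\mathcal Z=[0,2^{i+1}]^{U_i}$, and the last lies in $[0,2^i]^{U_i}$. At each step,

$$\langle\nabla f(z),b(z)-z^*\rangle\ge-2^i\sum_{u\in U_i}\xi_u(\partial_uf(z))_+.$$

The total second-order change tends to zero as $m\to\infty$. Hence

$$\mu_{i+1}-\mu_i\le2^i\sup_{z\in\mathcal Z}\sum_{u\in U_i}\xi_u\big((\sigma z)_u-x_u\big)_+.$$

By Lemma A.1, the conditional expectation of the right side is at most

$$2^i\cdot2^{i+1}\sum_{v\in U_i}\mathbb E\Big|\sum_{u\in U_i}\xi_u\sigma_{uv}\Big|\le2\cdot4^i|U_i|^{3/2}.$$

The second moment of $|U_i|$ gives $\mathbb E|U_i|^{3/2}\le(1+2^{-i}|I|)^{3/2}\le2^{3(h-i)/2}(1+p|I|)^{3/2}$. Summing over $i<h$ yields $\mathbb E[\mu_h]=O(4^h(1+p|I|)^{3/2})$. □

**Lemma B.4.** *Let $x$ be a cover of a graph on node set $F$ in which every $d_v\le d$. Let $U$ be a $p$-sample of $F$, where $p=k/d$ is a power of $1/2$. Then the graph induced by $U$ has a cover $x'\ge px$ with*

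$$\mathbb E\sum_{v\in U}(x'_v-px_v)=O(k^{0.9}p|F|).$$

*Proof.* Let $\ell=\lceil k^{0.9}\rceil$. Call $T\subseteq U$ *violated* if $g(T)>p\,x(T)+\ell|T|$. Flag all nodes of inclusion-minimal violated sets, and set

$$x'_v=px_v+\ell+\mathbb 1\{v\text{ is flagged}\}\,|N(v)\cap U|.$$

Deleting $v$ from a subset of $U$ lowers its gain by at most $|N(v)\cap U|$. A set with no flagged node is not violated. Hence $x'$ is a cover.

Condition on $v\in U$. Let $c_u=|N(u)\cap N(v)|$ and $I=\{u\ne v:pc_u\ge\ell/6\}$. Since $\sum_uc_u\le d^2$, we have $p|I|\le6k^{1.1}$.

Suppose $v$ lies in a minimal violated set $T$. Minimality gives $\sigma(u,T)>\ell$ for every $u\in T$. Thus $|T|>\ell$ and $|N(u)\cap T|>(|T|-1+\ell)/2$. In particular, every $u\in T\setminus\{v\}$ shares at least $\ell$ sampled neighbors with $v$. The probability that some sampled $u\notin I\cup\{v\}$ shares this many is at most

$$\sum_{u\notin I\cup\{v\}}p\,(epc_u/\ell)^\ell=O(k^22^{-\ell}).$$

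Otherwise $T'=T\setminus\{v\}$ lies in $I\cap U$, and $g(T')-p\,x(T')>\ell(\ell-1)$. By Lemma B.3 and Markov's inequality, such a set exists with probability $O(k^{1.65}/k^{1.8})$.

So $v$ is flagged with probability $O(k^{-0.15})$. The last term of $x'_v$ therefore has expectation at most $k\cdot O(k^{-0.15})+\mathbb E(|N(v)\cap U|-k)_+=O(k^{0.85})$. □

### B.4 PROOF OF LEMMA 2.5

Write $p=p_j$, $d=d^{(j)}$ and $U=U_j$, and work inside $G_j$. We may assume $p<1$. Restricting an optimal solution gives $\mathbb E[\mathrm{LP}(G[U])]\le p^2\mathrm{LP}(G_j)$. We prove the reverse bound.

Apply Lemma B.2 to an optimal clustering of $G_j$, of cost $M$. Keep only the atoms that come from clusters of size at least $\lambda d$, and define $\mathcal K,F,\rho,\Gamma$ accordingly. By (1), a node in a smaller cluster has at least $\lambda d$ incident edges that are disagreements or leave the band. Together with Lemma B.2, this gives

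$$d|F|=O\big((M+X_j)/(\delta\lambda)\big).\tag{6}$$

**Sampled atoms.** Every atom satisfies $1000k^{2/3}\le\lambda k/2\le p|K|\le2k$. Put $K'=K\cap U$. Call $K$ *good* if $|K'|\ge p|K|-k^{2/3}$ and every $v\in K'$ satisfies

$$|(N[v]\triangle K)\cap U|\le p|K|/19+k^{2/3}+2.$$

If $K$ is good, then $K'$ is clean in $G[U]$. Apply Chernoff bounds and a union bound over $v\in K$, weighted by the probability that $v$ is sampled. Even conditional on two given nodes lying in $U$, the atom fails to be good with probability $O(ke^{-\Omega(k^{1/3})})=O(\delta)$.

Obtain $H$ from $G[U]$ by deleting the atoms that are not good. Then $\mathrm{LP}(G[U])\ge\mathrm{LP}(H)$. We apply Lemma B.1 to $H$ with the remaining atoms $K'$, and mark its quantities by primes.

**The base cost.** At most $82M$ disagreements of $\mathcal K$ touch an atom. Each is sampled and then deleted with probability $O(\delta p^2)$. Hence

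$$\mathbb E[\mathrm{cost}(\mathcal K')]\ge p^2(\mathrm{cost}(\mathcal K)-O(\delta M)).$$

**The error term.** The number of sampled edges of $\partial K$ has second moment at most $p^2|\partial K|(1+2k+p^2|\partial K|)$. Good atoms have $|K'|\ge p|K|/2$. Therefore

$$\mathbb E\sum_{K\text{ good}}(\beta'_{K})^2\le\sum_Kp^2|\partial K|\cdot O\Big(\frac1{\lambda^2k}+\delta\Big)=O(\delta p^2M).$$

**The cover.** For $v\in F\cap U$,

$$\rho'_v\le p\rho_v+k^{2/3}+2\Big(\sum_K\big(|N(v)\cap K'|-p|N(v)\cap K|\big)^2\Big)^{1/2}.$$

The square root has expectation at most $\sqrt{pd}=\sqrt k$. Apply Lemma B.4 to a cover of $G[F]$ attaining $\Gamma$, and then raise each coordinate to $\rho'_v$ if necessary. By (6) and the choice of $k$,

$$\mathbb E[\Gamma']\le p^2\Gamma+O(k^{-0.1}p^2d|F|)\le p^2\big(\Gamma+O(\delta)(M+X_j)\big).$$

These three estimates give $\mathbb E[\mathrm{LP}(H)]\ge p^2\big(\mathrm{cost}(\mathcal K)-\Gamma-O(\delta)(M+X_j)\big)$. Applying Lemma B.1 to $G_j$ finishes the proof. □

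### B.5 PROOF OF LEMMA 2.6

Start from the clustering of Behnezhad et al. (2023). Each node chooses the first node of its closed neighborhood in the random order. A node that chooses itself forms a cluster with all nodes that choose it, and every other node is a singleton. By their Theorem 3.1, the cost $M$ of this clustering satisfies $\mathbb E[M]\le5\,\mathrm{OPT}(H)$.

Form the atoms of Lemma B.2. The atom of $v$, or the value $\rho_v$ if $v\in F$, is determined by a ball of constant radius. It remains to approximate $\Gamma$. Put $\zeta=\delta^2$ and $W=\sum_{v\in F}d_v\le4M/\delta$.

Call a nonempty $T\subseteq F$ *admissible* if $\sigma(u,T)>\zeta d_u$ for every $u\in T$. On the box $\rho_v\le x_v\le d_v$, define the convex functions

$$\pi_v(x)=\max\Big\{0,\max_{T\ni v\text{ admissible}}\frac{g(T)-x(T)}{|T|}\Big\},\qquad\Psi(x)=\sum_{v\in F}(x_v+\pi_v(x)).$$

**Comparing $\Psi$ with $\Gamma$.** Truncating each $x_v$ at $d_v$ preserves a cover, so $\min\Psi\le\Gamma$. Conversely, for every $x$ in the box, the vector with coordinates $x_v+\pi_v(x)+\zeta d_v$ is a cover of $H[F]$. Indeed, a minimal set violating its constraint would be admissible, and the terms $\pi_v$ pay for every admissible set. Thus $\Psi(x)\ge\Gamma-\zeta W$.

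**Bounding the subgradients.** Let $T$ be admissible and $u\in T$. Then $|N[u]\cap T|>(|T|+\zeta d_u)/2$, and so $\zeta d_u<|T|<2d_u$. It follows that every $w\in T$ has $d_w<2d_u/\zeta$. It also follows that every $v\in T$ satisfies $|N[u]\cap N[v]\cap T|>\zeta d_u/2$.

There are at most $2d_u^2/\zeta$ pairs $(w,v)$ with $w\in N[u]$, $d_w<2d_u/\zeta$ and $v\in N[w]$. Hence at most $4d_u/\zeta^2$ nodes $v$ share an admissible set with $u$.

For each $v$ with $\pi_v(x)>0$, choose a maximizing set $T_v$, breaking ties by the order. The resulting subgradient of $\Psi$ has $u$-coordinate $1-\sum_{v:\,u\in T_v}1/|T_v|$. Its absolute value is at most $4/\zeta^3$.

**Descending.** Use the variables $x_v/\sqrt{d_v}$. The box then has diameter at most $\sqrt W$, and the subgradients have norm at most $4\sqrt W/\zeta^3$. Start at $x=\rho$ and apply Lemma A.2 with $m=\lceil16/\zeta^8\rceil$. The average iterate $\bar x$ satisfies

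$$|\Psi(\bar x)-\Gamma|\le\zeta W\le4\delta M.$$

The step size does not depend on $W$, and admissible sets have diameter at most two. So each step has constant radius, and the whole computation has radius $r=O(\delta^{-16})$.

Finally, set

$$y_v=\tfrac12|N[v]\triangle K|\quad(v\in K),\qquad y_v=\tfrac12|N(v)|-\bar x_v-\pi_v(\bar x)\quad(v\in F).$$

Property 1 holds because $|N[v]\triangle K|\le d_v$ on atoms, and $0\le\bar x_v,\pi_v(\bar x)\le d_v$ on $F$. A node in no bad triangle lies in a component that is a clique. That component is an atom, which proves Property 2. Since $\sum_vy_v=\mathrm{cost}(\mathcal K)-\Psi(\bar x)$, Lemmas B.1 and B.2 give Property 3. □

### B.6 PROOF OF THEOREM 2.3

**Implementation.** Run breadth-first search with $t$ as layer zero, using two passes per layer. In the first pass, consider each arriving node that is similar to a node in the current layer, is not in $t$, and is similar to no node in an earlier layer. Keep it with probability $p_j$. In the second pass, count the degrees of the kept nodes, and discard those outside $V_j$.

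No node receives two coin flips, so the ball has the required distribution. By (1), at most $3k^i$ nodes are kept for layer $i$ in expectation. Subsets of the ball can be enumerated one at a time. The total is $O(r)$ passes and $k^{O(r)}$ expected words.

**Second moment.** If $d_u<d_b$, then

$$\chi(u,b)\le2(1-d_u/d_b)\le2|N[b]\setminus N[u]|/d_b.$$

Thus $0\le\psi_{\rm cross}\le4$. We also have $p_jd_b\le k$, and the degree in $H$ of a node of $t$ has second moment $O(k^2)$. By Lemma 2.6, $\mathbb E[\psi(t)^2]=O(k^4)$.

**Mean.** An edge $ub$ lies in exactly $|N[b]\setminus N[u]|$ bad triangles with center $b$. Therefore

$$\sum_t\frac{\psi_{\rm cross}(t)}{d_t}=\sum_{uv\in E}\chi(u,v)=\mathbb E[X].$$

Now fix $\theta$ and $j$. The graph $G[U_j\cup t]$ has the law of $G[U_j]$ conditioned on $t\subseteq U_j$, an event of probability $p_j^3$. So the second term in Step 5 contributes

$$p_j\sum_{t\subseteq V_j}\mathbb E\Big[\sum_{v\in t}\frac{y_v}{\tau_v}\ \Big|\ t\subseteq U_j\Big]=p_j^{-2}\,\mathbb E\sum_{t\subseteq U_j}\sum_{v\in t}\frac{y_v}{\tau_v}=p_j^{-2}\,\mathbb E\sum_{v\in U_j}y_v.$$

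The last equality uses Property 2 of Lemma 2.6. Since $\mathbb E[\mathrm{OPT}(G[U_j])]\le p_j^2\mathrm{OPT}(G_j)$, Lemmas 2.5 and 2.6 show that this contribution is $\mathrm{LP}(G_j)\pm O(\delta)(\mathrm{OPT}(G_j)+X_j)$.

Sum over $j$ and average over $\theta$. We have $\sum_j\mathrm{OPT}(G_j)\le\mathrm{OPT}$ and $\sum_jX_j=2X$. Lemma 2.4 now bounds $\mathbb E[X]$ and gives the formula. □

### B.7 PROOF OF LEMMA 3.2

Fix an optimal clustering. For any edge $uv$, the bad triangles containing it have center $u$ or $v$, so their weights $1/d_t$ sum to at most $2$. For any non-edge and any cluster $C$, consider the bad triangles that contain the non-edge and have their center in $C$. By (4), their weights $1/d_t$ also sum to at most $2$.

Every bad triangle either contains a cut edge or lies inside one cluster. Charging it to a cut edge or to its non-edge, respectively, gives $\sum_t1/d_t\le2M$.

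Let $\mathbf A$ be the adjacency matrix of the graph of disagreements, and let $c(u,v)=(\mathbf A^2)_{uv}$. If $u\not\sim v$, any common neighbor outside their two clusters is counted by $c(u,v)$. Since $w_t\le\min\{1/d_t,1/D\}$, every pair satisfies

$$s(u,v)\le4+c(u,v)/D.$$

The last claim of the lemma follows from $\sum_uc(u,v)\le2M$.

Considering separately whether $s(u,v)\le8$, we also get $s(u,v)^2\le8s(u,v)+4c(u,v)^2/\Delta$. To finish, use $\sum_{\{u,v\}}s(u,v)\le6M$ and

$$\sum_{u,v}c(u,v)^2=\operatorname{tr}\mathbf A^4\le(\operatorname{tr}\mathbf A^2)^2=4M^2.\qquad\square$$

### B.8 PROOF OF LEMMA 3.3

Condition on $R$. Since $\sum_{x\in t}\phi(t,x)=1$, the conditional mean of $Z^*$ is $\sum_tw_t\bar\psi(t)$, whatever $R$ is. Put

$$s'(v)=\sum_{t\ni v}(1-\phi(t,v))w_t,\qquad\Sigma=\sum_{\{u,v\}}s(u,v)^2.$$

As $|\bar\psi(t)|\le\sqrt B$, Lemma A.3 gives

$$\mathrm{Var}(Z^*)\le B\Big(\frac\Sigma{p^2}+\frac1p\,\mathbb E\sum_vs'(v)^2\Big).\tag{7}$$

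Call $u$ *busy* if $\hat s(u)>D$, and let $h$ be the number of busy nodes. We have $\mathbb E[\hat s(u)]=s(u)$ and $\sum_us(u)\le6M$, so $\mathbb E[h]\le6M/D$.

By Lemma 3.2, triangles containing a busy node other than $v$ contribute at most $4h+2M/D$ to $s'(v)$. Every other triangle containing $v$ has $1-\phi(t,v)\le4D/(D+\hat s(v))$. Thus

$$s'(v)\le(4h+2M/D+4D)+4|s(v)-\hat s(v)|.$$

One of these two summands is at least $s'(v)/2$. Since also $s'(v)\le s(v)$,

$$s'(v)^2\le2s(v)(4h+2M/D+4D)+64(s(v)-\hat s(v))^2.$$

Lemma A.3 and $w_t\le1/D$ give $\sum_v\mathrm{Var}(\hat s(v))\le6M/(Dp^2)+2\Sigma/p$. Substituting into (7),

$$\mathrm{Var}(Z^*)=B\cdot O\Big(\frac\Sigma{p^2}+\frac{M^2}{Dp}+\frac{MD}p+\frac M{Dp^3}\Big).$$

With $p=L/D$ and $\Sigma=O(M+M^2/\Delta)$, this is $O(B(M+\Delta)^2/L)$. □

### B.9 PROOFS OF LEMMA 3.4 AND THEOREM 3.1

*Proof of Lemma 3.4.* Let $A'=p^{-2}\sum_{\text{candidates}}w_t^2/\tilde w_t$. Given $R$ and $S$, the estimator $Z_{\rm pair}$ averages $L$ independent terms. Each has mean $Z^*$ and second moment at most $BAA'$.

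We have $\mathbb E[1/\tilde w_t]=1/w_t$. Since $pD\ge1$, we also have

$$\mathbb E[\tilde w_t]\le\mathbb E\Big[\frac p{1+\mathrm{Bin}(d_t,p)}\Big]\le\frac1{d_t+1}.$$

The samples $R$ and $S$ are independent, so Lemma 3.2 gives $\mathbb E[A],\mathbb E[A']\le6M$. By Cauchy–Schwarz,

$$\mathbb E|Z_{\rm pair}-Z^*|\le\mathbb E\sqrt{BAA'/L}\le6M\sqrt{B/L}.\qquad\square$$

*Proof of Theorem 3.1.* Theorem 2.3, equation (2), and Lemmas 3.3 and 3.4 give

$$\mathbb E|Z-\mathrm{LP}|=O\big(\delta+\sqrt{B/L}\big)(\mathrm{OPT}+\Delta).$$

Let $\gamma=\epsilon/10$. Take $\delta$ to be a small enough constant multiple of $\epsilon$, and take $L=\lceil B/\delta^2\rceil$. By Markov's inequality, $|Z-\mathrm{LP}|\le\gamma(\mathrm{OPT}+\Delta)$ with probability at least $0.995$. By Theorem 2.2, $Z$ is then a $(1\pm\epsilon,\pm\Delta)$-approximation of LP, and

$$\mathrm{OPT}\le\frac{Z+\gamma\Delta}{3/4-\gamma}\le(4/3+\epsilon)\,\mathrm{OPT}+\Delta.$$

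There are at most $|S|+L$ calls to EVALUATE, and $\mathbb E|R|=\mathbb E|S|=Ln/\sqrt\Delta\ge L$. So the expected space is $2^{O(\epsilon^{-17})}n/\sqrt\Delta$. Aborting when the space exceeds $200$ times this bound adds at most $0.005$ to the failure probability. □

### B.10 PROOF OF LEMMA 4.2

Let $Q$ have $m$ edges and degrees $q_v$. The hypothesis and Cauchy–Schwarz give

$$2m\bar d=(1\pm\xi)\Xi,\qquad\sum_vq_v^2=(1\pm O(\xi))\Xi,$$

$$\sum_vq_v|q_v-\bar d|=O(\xi\Xi),\qquad\sum_vq_v^{3/2}=O(\xi\Xi).$$

In particular, $\mathcal L(Q)$ has $\sum_v\binom{q_v}2=(1/2\pm O(\xi))\Xi$ edges.

If $Q$ is bipartite, group its edges by their endpoint on one side. Each group is a clique of $\mathcal L(Q)$. For the better side, at most half of the edges of $\mathcal L(Q)$ are cut. This proves the first claim.

For the second claim, it suffices to show that every clustering has total gain at most $(1/6+O(\xi))\Xi$.

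**Reducing to stars.** View a cluster $C$ as a subgraph of $Q$, with degrees $s_v$ and maximum degree $s$. Then

$$g(C)=2\sum_v\binom{s_v}2-\binom{|C|}2\le\sum_{uv\in C}(s_u+s_v)-\frac{|C|^2}2.$$

If $g(C)>0$, this implies $|C|<4s$. Since $Q$ is simple, $\sum_{uv\in C}s_us_v\le2|C|^2$. Cauchy–Schwarz then gives

$$\sum_{uv\in C}\min\{s_u,s_v\}\le\sqrt2\,|C|^{3/2}\le12s^{3/2}.$$

Hence $g(C)\le s|C|-|C|^2/2+12s^{3/2}\le s^2/2+12s^{3/2}$.

In each cluster of positive gain, assign the edges of one largest star to that star's center. Let $a_v\le q_v$ count the edges assigned to $v$. Put $f_v=a_v/q_v$, with $f_v=0$ if $q_v=0$. The total gain is at most

$$\frac12\sum_va_v^2+O(\xi\Xi)\le\frac{\bar d}2\sum_vq_vf_v^2+O(\xi\Xi).\tag{8}$$

**Using the cut condition.** Let $Y\subseteq V(Q)$ span $e(Y)$ edges, and write $\sum_{v\in Y}q_v=2m\mu$. Give the vertices independent signs with means $\mathbb 1\{v\in Y\}-\mu$. The resulting cut has expected size $(m-e(Y)+\mu^2m)/2$. Thus $e(Y)\ge(\mu^2-2\xi)m$, and at most $(2\mu-\mu^2+2\xi)m$ edges touch $Y$.

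Let $\mu(y)$ be the value of $\mu$ for $Y=\{v:f_v>y\}$. Each edge is assigned at most once, so

$$\sum_vq_vf_v^2=\sum_va_vf_v\le\sum_{uv\in E(Q)}\max\{f_u,f_v\}\le m\int_0^1\big(2\mu(y)-\mu(y)^2+2\xi\big)\,dy.$$

Subtract the identity $\frac12\sum_vq_vf_v^2=m\int_0^12y\mu(y)\,dy$, and use $2\mu(1-y)-\mu^2\le(1-y)^2$. This gives

$$\frac12\sum_vq_vf_v^2\le(1/3+2\xi)m.$$

By (8), the total gain is at most $(1/6+O(\xi))\Xi$. □

### B.11 PROOF OF THEOREM 4.1

**Definition B.5** (Hidden partition game). *There are $\ell$ clouds of $N$ vertices, and $J$ players for each pair of clouds. Each player receives an independent uniform matching of size $\alpha N$ between its two clouds, with some edges marked.*

- *In the NO case, each matching edge is marked independently with probability $1/4$.*
- *In the YES case, the vertices receive a hidden uniform two-coloring. Each bichromatic matching edge is marked independently with probability $1/2$, and no other edge is marked.*

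*Let $Q$ be the multigraph of marked edges.*

This is the game DIHP of Fei et al. (2026, Sections 1.3.1 and 3.4) for Max-Cut on the complete graph $K_\ell$, with each edge distribution uniform on $\{01,10\}$. An edge is marked when its label is $00$. Hiding the rest of the label can only make the game harder. We use their result in the distributional form from which they derive their Theorem 1.2.

**Theorem B.6** (Fei et al., 2026). *For every $\xi>0$, there are $\ell$ and $\alpha$ such that the following hold for every sufficiently large fixed $J$, as $N\to\infty$.*

1. *In the NO case, with probability $1-o(1)$, every cut contains at most a $1/2+\xi$ fraction of the edges of $Q$.*
2. *Suppose the players speak in turn for $P$ rounds and distinguish the two cases with advantage $0.9$. Then they need messages of $N\cdot2^{-O(P)}$ bits.*

*Proof of Theorem 4.1.* By taking the median of constantly many copies, assume that the algorithm succeeds with probability $0.99$. Choose $\xi$ small in terms of $4/3-c$. Take the parameters of Theorem B.6, with $J$ large enough that

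$$\bar d=(\ell-1)J\alpha/4\ge200/\xi^2.$$

Put $\Xi=\ell N\bar d^2$.

**The gap.** In the YES case, condition on the coloring. With probability $1-o(1)$, every cloud is balanced up to an $o(1)$ fraction. In either case, each degree in $Q$ is then a sum of $(\ell-1)J$ independent indicators with means $\alpha/4+o(1)$. So $\mathbb E(\deg_Q(v)-\bar d)^2\le\bar d+o(1)$. By Markov's inequality, the degree hypothesis of Lemma 4.2 holds with probability at least $0.99$.

The expected number of parallel edges is $O(1)$, and all degrees are at most $\ell J$. With probability $1-o(1)$, deleting the parallel copies therefore changes each quantity in Lemma 4.2 by $o(N)$. Applying that lemma with $2\xi$, we find that with probability at least $0.99-o(1)$,

$$\mathrm{OPT}(\mathcal L(Q))\le(1/4+O(\xi))\Xi\ \text{ (YES)},\qquad\mathrm{OPT}(\mathcal L(Q))\ge(1/3-O(\xi))\Xi\ \text{ (NO)}.$$

**The stream.** Let $q=\lceil\Delta/n\rceil$. The players hold $2\bar d\ell N$ matching edges in total. Choose the largest $N$ such that $\alpha N$ is an integer and $2q\bar d\ell N\le n$. We may assume that $n/q$ exceeds any required constant, since otherwise the claimed bound is trivial. Then

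$$N=\Theta_c(\min\{n,n^2/\Delta\}),\qquad q^2\Xi\ge\bar dqn/4\ge\Delta/\xi.$$

For each marked edge $uv$, its owner inserts $q$ nodes at the point $(\boldsymbol e_u+\boldsymbol e_v)/2$. For each unmarked edge, its owner inserts $q$ padding nodes. The last player pads the stream to length $n$. A padding node in stream position $i$ is placed at $2i\,\boldsymbol e_0$, on a separate coordinate, so it is isolated. Two other nodes are similar exactly when their edges share an endpoint.

Nodes with equal closed neighborhoods stay together in an optimal clustering (Guo, 2009). So this instance has optimum $q^2\mathrm{OPT}(\mathcal L(Q))$. A correct output is at most $(c/4+O(\xi))q^2\Xi$ in the YES case, and at least $(1/3-O(\xi))q^2\Xi$ in the NO case. Since $c<4/3$, these ranges are disjoint for small $\xi$.

The players simulate each pass by handing on the memory state. They obtain advantage at least $0.9$ in $P$ rounds, and Theorem B.6 gives the bound. □
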